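\documentclass{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}

\title{The optimal number of open-loop solves for the feedback control of high-dimensional nonlinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
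\noindent Data-based methods build a feedback from optimal open-loop trajectories. Their cost is expected to depend on the dimension $d$ of the set of initial states rather than on the state dimension $N$. We study how far this is true when no regularity of the value function is assumed. We consider infinite horizon control-affine problems with $C^2$ data, a nondegenerate cost, a stabilizable linearization and bounded optimal costs and trajectories. The initial states are parametrized by a $C^2$ map on a $d$-dimensional cube. A greedy algorithm with $O(\epsilon^{-d/2})$ calls of an exact global open-loop solver then yields an explicit Hermite surrogate whose feedback is exponentially stabilizing and $\epsilon$-optimal from all these states. The constant depends on $d$ and on bounds for the problem, but not on $N$. For $C^k$ data the exponent is optimal in the worst case as soon as $N\ge kd+2$. For every $N\ge d+2$, the worst-case error with $n$ solves, or with a controller stored in $n$ bits, is at least of order $n^{-2/d-(k-2)/(N-1)}$. We also prove a trace theorem. Up to a constant, every Lipschitz semiconcave function on a flat $d$-dimensional cube is the restriction of the value function of a $C^k$ problem if $N\ge kd+2$, and this is false if $N\le kd$.
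\end{abstract}

\section{Introduction}
A plant with many degrees of freedom can rarely be optimized in real time, so an optimal controller has to be prepared offline. We consider the optimal control problem (OCP)
\begin{gather}
\min_{\uu} J(\uu)=\min_{\uu}\int_0^\infty r(\x(t))+\uu(t)^\top R\,\uu(t)\,\mathrm dt \label{eq:cost}\\
\text{subject to }\ \dot\x=f(\x)+g(\x)\uu\ \text{ and }\ \x(0)=x_0\in\R^N \label{eq:ode}
\end{gather}
over measurable controls with values in $\R^M$. Quantities evolving along a process are printed in bold. The infimum $v(x_0)\in[0,\infty]$ is the value function (VF). The initial states of interest form a compact set $\A$ of dimension $d$. For a semi-discretized partial differential equation (PDE), $d$ is typically much smaller than $N$.

Solving the Hamilton--Jacobi--Bellman equation for $v$ on a grid is out of reach for large $N$. Data-based methods solve open-loop problems instead. Each solve gives values and co-states along one optimal trajectory, and a surrogate is fitted to such data by sparse grids \cite{KW}, neural networks \cite{NGK} or polynomials \cite{AKK,GAHKK}. Ehring and Haasdonk \cite{EH} use Hermite kernel interpolation and restrict the data to the union of the optimal trajectories starting in $\A$. They argue that the low dimension of this set mitigates the curse of dimensionality. They prove convergence on finite time intervals, at a rate linear in the distance from $\A$ to the data, provided that $v$ lies in a reproducing kernel Hilbert space of $C^2$ functions.

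Smooth problem data do not imply this hypothesis. Where two optimal trajectories compete, as they do behind an obstacle, the VF is only semiconcave \cite{CS}. The convergence theory for regression on open-loop data in \cite{KV2} also needs $v\in C^2$, and the intrinsic-dimension rates in \cite{XHL} assume a H\"older regular optimal control. For nonsmooth VFs, Kunisch and V\'asquez-Varas obtain consistent feedback laws by regularizing $v$ \cite{KV1} and approximate $v$ by minima of smooth functions \cite{KV3}. Max-plus expansions with $n$ quadratic terms have errors of order $n^{-2/N}$ on full-dimensional domains \cite{GMQ}. Variants that work along trajectories are developed in \cite{AGLQ}. This leaves the question raised by \cite{EH}: what does a small $d$ guarantee, if one knows only bounds on the OCP itself?

We give three results. The standing hypotheses are $C^2$ data, a nondegenerate cost, a stabilizable linearization and bounded optimal costs and trajectories.
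\begin{itemize}
\item If $\A$ is a $C^2$ image of $[0,1]^d$, then $n$ exact global open-loop solves give a stabilizing feedback with excess cost $O(n^{-2/d})$ on the infinite horizon, uniformly on $\A$. The constant does not involve $N$, and optimal controls need not be unique (Theorems \ref{thm:loop} and \ref{thm:rate}).
\item For $C^k$ data with $k\ge2$, the restriction of $v$ to a flat $d$-dimensional cube can be any Lipschitz semiconcave function, up to a constant, if $N\ge kd+2$. It cannot if $N\le kd$ (Theorem \ref{thm:trace}).
\item For $N\ge kd+2$, no method beats $n^{-2/d}$ in the worst case, even for linear dynamics and in the mean over $\A$. For every $N\ge d+2$, no method beats $n^{-2/d-(k-2)/(N-1)}$ (Theorem \ref{thm:lower}).
\end{itemize}
Thus two derivatives of the data can always be exploited in dimension $d$, while the worst-case gain from further derivatives is limited by $N$.

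Several ingredients are known. Libraries of trajectories with local quadratic models are used in robotics \cite{AS,TMTR}. The exponent $2/d$ for convex functions goes back to Dudley \cite{Du}. Our exploration combines cutting planes \cite{Ke,Ro} with Minty's change of variables \cite{Mi}. The trace theorem builds on Whitney's example of a function with an interval of critical values \cite{Wh}. Its closest predecessor is Yomdin's study of which functions are maxima of smooth families \cite{Yo1}, and its converse part uses his quantitative Sard theorem \cite{Yo2}.

Section 2 contains the assumptions and the facts we need about co-states. Section 3 introduces the surrogate and the greedy exploration, and Section 4 proves their convergence. The trace theorem and the lower bounds follow in Section 5. Section 6 concludes with open questions.

\section{Background on optimal control}
\subsection*{Optimal closed-loop control}
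We write $|\cdot|$ for Euclidean norms and the induced operator norms, and set
\[
\ell(x,u)=r(x)+u^\top Ru,\qquad H(x,p,u)=p\cdot(f(x)+g(x)u)+\ell(x,u),\qquad H^*(x,p)=\min_u H(x,p,u).
\]
For a differentiable function $q$, the minimum in $H^*(x,\nabla q(x))$ is attained by the feedback rule
\[
\mathcal K(x;\nabla q)=-\tfrac12R^{-1}g(x)^\top\nabla q(x).
\]
We never differentiate $v$. We only use that tails of optimal processes are optimal and that every process satisfies
\begin{equation}\label{eq:bellman}
v(\x(0))\le\int_0^t\ell(\x,\uu)\,\mathrm dt'+v(\x(t)).
\end{equation}

\begin{assumption}\label{ass:ocp}
The functions $f,g,r$ are of class $C^2$, with $r\ge0$, $r(0)=0$ and $f(0)=0$. There are $\Lambda\ge1$ and a closed ball $\Omega$ about $0$ of radius at most $\Lambda$ such that:
\begin{enumerate}
\item[(a)] $\Lambda^{-1}I\le R\le\Lambda I$. On $\Omega$ we have $r(x)\ge|x|^2/\Lambda$, and $g$, $Dg$, $D^2g$, $D^2f$, $D^2r$ are bounded by $\Lambda$.
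\item[(b)] There are matrices $K$ and $Q=Q^\top$ with $|K|\le\Lambda$, $I\le Q\le\Lambda I$ and
$2e^\top Q\,(Df(0)+g(0)K)\,e\le-|e|^2$ for all $e\in\R^N$.
\item[(c)] Every $x_0\in\A$ has an optimal process, and $v(x_0)\le\Lambda$. All optimal trajectories starting in $\A$ keep a distance of at least $1$ from $\R^N\setminus\Omega$.
\end{enumerate}
\end{assumption}

For a single OCP, (a) and (b) hold with some $\Lambda$ if $R>0$, $r>0$ away from $0$, $D^2r(0)>0$ and the linearization is stabilizable. Note that no bound on $|Df(0)|$ is required, so the linear part may be arbitrarily stiff. Whether $\Lambda$ stays bounded under mesh refinement has to be checked for the PDE at hand. In Sections 2--4, the positive constants $C,c$ depend only on $\Lambda$. We put $|e|_Q^2=e^\top Qe$.

\subsection*{Optimal open-loop control}
A \emph{reference process} is a process $(\y,\uu)$ of cost at most $\Lambda$ that keeps a distance of at least $1$ from $\R^N\setminus\Omega$. The zero process and the optimal processes starting in $\A$ are examples. We write
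\[
\bl(t)=\ell(\y(t),\uu(t)),\qquad \bS(t)=\int_t^\infty\bl\,\mathrm dt'.
\]
Consider a second process with state $\y+\e$ and control $\uu+K\e+\w$. While $|\e|\le1$, Assumption \ref{ass:ocp}(a) gives
\[
\big|\dot\e-(Df(0)+g(0)K)\e\big|\le C\big(|\y|+|\uu|+|\e|\big)|\e|+C|\w|.
\]
We have $|\y|^2+|\uu|^2\le\Lambda\bl$. By (b) and Young's inequality, there are therefore $\delta\in(0,1]$ and $\kappa\ge1$, depending only on $\Lambda$, such that for $|\e|\le\delta$
\begin{equation}\label{eq:track}
\ddt|\e|_Q^2\le\big(-\tfrac12+\kappa\bl\big)|\e|^2+C|\w|^2 .
\end{equation}
Since $\dot\bS=-\bl$ and $0\le\bS\le\Lambda$, it follows that
\begin{equation}\label{eq:track2}
\ddt\Big(\exp(\kappa\bS)\,|\e|_Q^2\Big)\le-\tfrac12|\e|^2+C|\w|^2 .
\end{equation}
The next lemma provides Pontryagin's maximum principle (PMP), including normality and the transversality condition, with a bound independent of $N$. Derivatives of $H$ are evaluated at $(\y,\p,\uu)$.

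\begin{lemma}\label{lem:pmp}
Under Assumption \ref{ass:ocp}, every reference process has exactly one bounded solution $\p$ of $-\dot\p=\nabla_xH+K^\top\nabla_uH$. It satisfies $|\p|\le C\sqrt{\bS}$, and for $|\e|\le1$
\begin{equation}\label{eq:second}
\Big|\ddt(\bS+\p\cdot\e)+\ell(\y+\e,\uu+K\e+\w)-\nabla_uH\cdot\w\Big|\le C_1(1+\bl)|\e|^2+C_1|\w|^2,
\end{equation}
where $C_1$ depends only on $\Lambda$. If the process is optimal, then $\nabla_uH=0$ almost everywhere.
\end{lemma}
\begin{proof}
Let $\Phi$ be the transition matrix of $Df(\y)+D_x(g(\y)\uu)+g(\y)K$. The derivation of \eqref{eq:track2} applies to this linear system with $\w=0$. Hence $|\Phi(t',t)|\le C\exp(-c(t'-t))$ for $t'\ge t$, and the only bounded solution is
\[
\p(t)=\int_t^\infty\Phi(t',t)^\top\big(\nabla r(\y)+2K^\top R\uu\big)\,\mathrm dt'.
\]
As $|\nabla r(\y)|\le\Lambda|\y|$, the Cauchy--Schwarz inequality gives $|\p|\le C\sqrt\bS$.

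The expression inside the absolute value in \eqref{eq:second} equals
\[
H(\y+\e,\p,\uu+K\e+\w)-H(\y,\p,\uu)-\nabla_xH\cdot\e-\nabla_uH\cdot(K\e+\w).
\]
This Taylor remainder is bounded in modulus by $C(1+|\uu|)|\e|^2+C|\w|^2$, which proves \eqref{eq:second}.

Finally, take $\e(0)=0$ and $\w=\sigma\w_0$, where $\w_0$ is bounded and compactly supported. For small $|\sigma|$, \eqref{eq:track2} shows that $\e$ exists for all times and that $\sup|\e|^2+\int|\e|^2=O(\sigma^2)$. Integrating \eqref{eq:second}, we find that the perturbed cost is $\bS(0)+\sigma\int\nabla_uH\cdot\w_0+O(\sigma^2)$. For an optimal process the linear term must vanish for every $\w_0$.
\end{proof}

A reference process with $\nabla_uH=0$ is called an \emph{extremal}. Its control is continuous, and $(\y,\p)$ solves the Hamiltonian system of $H^*$. By uniqueness, $\p$ is the co-state returned by a PMP solver with the condition $\p(\infty)=0$. An \emph{open-loop solve} at $x_0$ means that $(\y,\p,\bS)$ is returned for one globally optimal process starting at $x_0$. In this case $\bS=v(\y)$.

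\section{On min-plus Hermite surrogates}
\subsection*{Local models along a trajectory}
A differentiable interpolant cannot match two co-states at one state. We therefore combine the Hermite data by a minimum. To each extremal we attach the quadratic functions
\begin{equation}\label{eq:q}
q(t,x)=\bS(t)+\p(t)\cdot(x-\y(t))+\Theta\exp(2\kappa\bS(t))\,|x-\y(t)|_Q^2 .
\end{equation}
The weight decreases as cost is spent. This compensates for the separation of nearby trajectories away from the target.

\begin{lemma}\label{lem:model}
Under Assumption \ref{ass:ocp}, there is a $\Theta$ depending only on $\Lambda$ such that for every extremal and all $t\ge0$
\begin{align}
\partial_tq(t,x)+H^*(x,\nabla q(t,x))&\le-|x-\y(t)|^2&&\text{if }|x-\y(t)|\le\delta,\label{eq:super}\\
q(t,x)&\ge\min\{v(x),\Lambda\}+|x-\y(t)|^2&&\text{for all }x\in\R^N.\label{eq:support}
\end{align}
\end{lemma}
\begin{proof}
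Let $\Theta\ge\Theta_1:=2C_1+2$ and use the control $\uu+K\e$. For $|\e|\le\delta$, \eqref{eq:track} and \eqref{eq:second} give
\begin{equation}\label{eq:diss}
\ddt q(t,\y+\e)+\ell(\y+\e,\uu+K\e)\le\Big(C_1(1+\bl)-\Theta\big(\tfrac12+\kappa\bl\big)\Big)|\e|^2\le-|\e|^2 .
\end{equation}
The left-hand side is $\partial_tq+H(\y+\e,\nabla q,\uu+K\e)$. This proves \eqref{eq:super}.

By \eqref{eq:track2}, there is a $\delta_1=\delta_1(\Lambda)>0$ such that $|\e(t)|\le\delta_1$ implies $|\e|<\delta$ at all later times. We integrate \eqref{eq:diss} over $[t,\infty)$ with $\Theta=\Theta_1$ and use $\p\to0$. This gives $v(x)\le q(t,x)$ for $|x-\y(t)|\le\delta_1$. Thus \eqref{eq:support} holds on this ball whenever $\Theta\ge\Theta_1+1$. Outside the ball it holds for large $\Theta$, because $q(t,x)\ge-C|x-\y(t)|+\Theta|x-\y(t)|^2$.
\end{proof}

\subsection*{The surrogate and its feedback}
Let the data set $\mathcal D$ consist of the zero process and finitely many optimal processes starting in $\A$. Denote their local models by $q_i$. The surrogate is
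\begin{equation}\label{eq:s}
s(x)=\min_{i}\ \min_{t\ge0}\ q_i(t,x).
\end{equation}
Each reference trajectory tends to $0$, since $\y,\dot\y\in L^2$. Hence $q_i(t,x)$ tends to the model $\Theta|x|_Q^2$ of the zero process, and the joint minimum is attained. By \eqref{eq:support}, $s\ge v$ on $\A$, and $s=v$ along the stored trajectories. No linear system has to be solved.

The feedback uses arbitrary sampling times $0=t_0<t_1<\dots$, which are either finite in number or tend to infinity. At time $t_j$ we select a minimizer $(i,\tau)$ in \eqref{eq:s} for the current state. Until the next sampling time we apply
\begin{equation}\label{eq:fb}
\uu(t)=\mathcal K\big(\x(t);\nabla q_i(\tau+t-t_j,\cdot)\big).
\end{equation}
The closed loop is a classical differential equation between sampling times. All estimates below are independent of how often the model is reselected.

\subsection*{A greedy selection criterion for the initial states}
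\begin{assumption}\label{ass:A}
We have $\A=\gamma(\Xi)$, where $\Xi=[0,1]^d$ and $\gamma\in C^2(\Xi,\R^N)$ satisfies $|D\gamma|,|D^2\gamma|\le\Lambda$.
\end{assumption}
There is then an $L=L(\Lambda)\ge1$ such that each function $q(t,\gamma(\cdot))$ has its gradient bounded by $L$ and its Hessian bounded by $2L$. For $\epsilon\in(0,1)$, let $\mathcal Z$ be a minimal $\sqrt{\epsilon/(8L)}$-net of $[-1,2]^d$. Algorithm \ref{algo} uses each point of $\mathcal Z$ to propose initial states. Step 4 is a strongly concave maximization in $d$ variables and involves only the current surrogate.

\begin{algorithm}
\caption{Proximal greedy exploration}\label{algo}
\begin{algorithmic}[1]
\State Input: $\gamma$, $\epsilon$, $\mathcal Z$ and $\mathcal D:=\{\text{zero process}\}$
\For{$z\in\mathcal Z$}
\Repeat
\State $\xi:=\argmax_{\xi'\in\Xi}\big(s(\gamma(\xi'))-2L|\xi'-z|^2\big)$
\State perform an open-loop solve at $\gamma(\xi)$ and set $\mathrm{gap}:=s(\gamma(\xi))-v(\gamma(\xi))$
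\State add the new process to $\mathcal D$ and update $s$
\Until{$\mathrm{gap}\le\epsilon/2$}
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Two convergence results}
The first result shows that the error of the surrogate at the initial state bounds the excess cost over the whole infinite horizon.

\begin{theorem}\label{thm:loop}
Let Assumption \ref{ass:ocp} hold. Let $x_0$ satisfy $v(x_0)\le\Lambda$ and $s(x_0)-v(x_0)\le\epsilon<\delta^2$. Then the closed loop with the feedback \eqref{eq:fb} exists for all times, and
\[
J(\uu)\le v(x_0)+\epsilon,\qquad|\x(t)|\le C\exp(-ct)\,|x_0|,
\]
where $C,c>0$ depend only on $\Lambda$.
\end{theorem}
\begin{proof}
Let $\W(t)$ be the value of the active model at $\x(t)$. Let $\y(t)$ be its center and $\e=\x-\y$. The function $\W$ cannot increase at a sampling time. Between sampling times, and as long as $|\e|\le\delta$, \eqref{eq:super} gives
\begin{equation}\label{eq:W}
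\dot\W\le-\ell(\x,\uu)-|\e|^2 .
\end{equation}
Together with \eqref{eq:bellman}, this yields
\[
\W(t)\le v(x_0)+\epsilon-\int_0^t\ell(\x,\uu)\,\mathrm dt'\le\min\{v(\x(t)),\Lambda\}+\epsilon .
\]
By \eqref{eq:support}, $|\e|^2\le\epsilon<\delta^2$. This also holds initially and directly after each reselection. Hence $|\e|$ never reaches $\delta$, and the solution stays in $\Omega$ for all times. Since $\W\ge0$, the last display gives the bound on $J$.

For the decay, we apply \eqref{eq:support} to the zero process and get $\bS=v(\y)\le\Theta|\y|_Q^2$. With Lemma \ref{lem:pmp}, it follows that $\W\le C(\bS+|\e|^2)\le C(|\x|^2+|\e|^2)$. So \eqref{eq:W} implies $\dot\W\le-c\W$. Assumption \ref{ass:ocp} also gives $\ddt|\x|_Q^2\le-|\x|^2+C_2\ell(\x,\uu)$ on $\Omega$, with $C_2=C_2(\Lambda)$. Therefore
\[
\ddt\big(|\x|_Q^2+2C_2\W\big)\le-|\x|^2+C_2\dot\W\le-c\big(|\x|_Q^2+2C_2\W\big).
\]
The claim follows from $\W(0)=s(x_0)\le\Theta|x_0|_Q^2$.
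\end{proof}

Note that the hypotheses hold on a ball around the origin, so the target is exponentially stable. The theorem also applies to the exploration algorithm of \cite{EH} on an arbitrary compact set. Suppose that each $x\in\A$ lies within distance $h\le1$ of a stored state $y$. Using \eqref{eq:support} for an optimal process from $x$, we get $s(x)\le v(y)+Ch\le v(x)+2Ch$. The excess cost is thus $O(h)$, which amounts to $O(n^{-1/d})$ for $n$ evenly spread initial states. Algorithm \ref{algo} doubles this exponent.

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{ass:ocp} and \ref{ass:A} hold, and let $0<\epsilon<\delta^2$. Then Algorithm \ref{algo} terminates after at most $C_{\Lambda,d}\,\epsilon^{-d/2}$ open-loop solves, and its surrogate satisfies $0\le s-v\le\epsilon$ on $\A$. In particular, the conclusions of Theorem \ref{thm:loop} hold for every $x_0\in\A$. The constant $C_{\Lambda,d}$ depends only on $\Lambda$ and $d$.
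\end{theorem}
\begin{proof}
Let $\mu=v\circ\gamma$. For an optimal process starting at $\gamma(\xi_i)$, with model $q_i$, define
\[
\pi_i=D\gamma(\xi_i)^\top\p_i(0),\qquad z_i=\xi_i-\frac{\pi_i}{4L}\in[-1,2]^d .
\]
By \eqref{eq:support} and the choice of $L$, we have for all $\xi\in\Xi$
\begin{equation}\label{eq:semi}
\mu(\xi)\le q_i(0,\gamma(\xi))\le\mu(\xi_i)+\pi_i\cdot(\xi-\xi_i)+L|\xi-\xi_i|^2 .
\end{equation}

We first count the solves. At most $|\mathcal Z|$ of them have $\mathrm{gap}\le\epsilon/2$. Let $i<j$ index two of the others, and put $\Delta=\xi_j-\xi_i$. The model $q_i$ was available at step $j$. Using \eqref{eq:semi} for both $i$ and $j$, we obtain
\begin{align*}
\frac\epsilon2<q_i(0,\gamma(\xi_j))-\mu(\xi_j)&\le(\pi_i-\pi_j)\cdot\Delta+2L|\Delta|^2\\
&=4L(z_j-z_i)\cdot\Delta-2L|\Delta|^2\le2L|z_j-z_i|^2 .
\end{align*}
These points $z_i$ are therefore $\sqrt{\epsilon/(4L)}$-separated in $[-1,2]^d$. Their number, like $|\mathcal Z|$, is $O(\epsilon^{-d/2})$ with a constant depending only on $L$ and $d$.

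It remains to bound the error. When the inner loop for $z$ ends, Steps 4 and 7 imply
\begin{equation}\label{eq:cert}
\max_{\xi\in\Xi}\big(s(\gamma(\xi))-2L|\xi-z|^2\big)\le\max_{\xi\in\Xi}\big(\mu(\xi)-2L|\xi-z|^2\big)+\frac\epsilon2 .
\end{equation}
Later updates only decrease $s$, so \eqref{eq:cert} persists. Fix any $\xi_0\in\Xi$ and an optimal process from $\gamma(\xi_0)$, with associated $\pi_0$ and $z_0$. Choose $z\in\mathcal Z$ with $|z-z_0|^2\le\epsilon/(8L)$. For $\xi=\xi_0+\Delta$, \eqref{eq:semi} gives
\begin{align*}
\mu(\xi)-2L|\xi-z|^2&\le\mu(\xi_0)-2L|\xi_0-z|^2+4L(z-z_0)\cdot\Delta-L|\Delta|^2\\
&\le\mu(\xi_0)-2L|\xi_0-z|^2+\frac\epsilon2 .
\end{align*}
Inserting $\xi_0$ on the left of \eqref{eq:cert} now yields $s(\gamma(\xi_0))\le\mu(\xi_0)+\epsilon$.
\end{proof}

\section{The limits of data-based methods}
Theorem \ref{thm:rate} uses only two derivatives of the data. For $C^k$ data one might hope for the rate $n^{-k/d}$ of smooth interpolation. We now show that this hope fails in general. Throughout this section, $k\ge2$ is an integer and constants may depend on $k$, $d$ and $N$.

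\subsection*{An academic model problem}
Let $M=N-d-1\ge1$ and $x=(x_1,x_2,x_3)\in\R\times\R^d\times\R^M$. We take
\begin{equation}\label{eq:lin}
\dot\x_1=-\x_1,\qquad\dot\x_2=-\x_2,\qquad\dot\x_3=\uu,\qquad R=I,\qquad\gamma(\xi)=(1,\xi,0).
\end{equation}
The cost is built from three fixed smooth functions.
\begin{itemize}
\item The function $b$ is positive on $(0,\infty)$, with $b(t)=\sinh t$ for $t\le1$ and $b(t)=\exp(-t)$ for $t\ge2$.
\item The function $\chi\ge0$ is supported in $(\frac12,3)$, is positive on $[1,2]$ and has integral $1$.
\item The function $\beta$ on $\R^M$ attains its minimum at every point of $[-3,3]^M$ and satisfies $\beta(\theta)\ge1+\kappa_0|\theta|^2$. Here $\kappa_0>0$ is so large that $\ddot b/b+\kappa_0\chi/b^2\ge1$.
\end{itemize}
Given $\phi\in C^k(\R^d\times\R^M)$, we abbreviate $t=-\log x_1$ and set
\[
r_\phi(x)=|x|^2+\Big(\frac{\ddot b(t)}{b(t)}-1\Big)|x_3|^2+\chi(t)\Big[\beta\Big(\frac{x_3}{b(t)}\Big)+\phi\Big(\frac{x_2}{x_1},\frac{x_3}{b(t)}\Big)\Big]
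\]
for $0<x_1<1$, and $r_\phi(x)=|x|^2$ otherwise. Then $r_\phi\in C^k$, and $\phi\ge-1$ implies $r_\phi(x)\ge|x|^2$.

\begin{lemma}\label{lem:amp}
Let $\phi\ge-1$, and suppose that $\phi(\xi,\cdot)$ attains its minimum in $[-3,3]^M$ for every $\xi\in\Xi$. Then the OCP given by \eqref{eq:lin} and $r_\phi$ satisfies Assumption \ref{ass:ocp}, and
\[
v(\gamma(\xi))=\tfrac12+\min\beta+\tfrac12|\xi|^2+\min_\theta\phi(\xi,\theta).
\]
The optimal trajectories are those with $\x_3(t)=b(t)\theta$, where $\theta$ minimizes $\beta+\phi(\xi,\cdot)$.
\end{lemma}
\begin{proof}
From $\gamma(\xi)$ we have $\x_1(t)=\exp(-t)$ and $\x_2/\x_1=\xi$. For a process of finite cost, $\x_3\in H^1(0,\infty)$ and $\x_3(0)=0$. With $\boldsymbol\theta=\x_3/b$, Jacobi's identity reads
\[
|\dot\x_3|^2+\frac{\ddot b}{b}|\x_3|^2=b^2|\dot{\boldsymbol\theta}|^2+\ddt\Big(\frac{\dot b}b|\x_3|^2\Big).
\]
Both boundary terms vanish, since $|\x_3(t)|^2\le t\int_0^t|\dot\x_3|^2$ and $\x_3(\infty)=0$. Hence
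\[
J=\tfrac12+\tfrac12|\xi|^2+\int_0^\infty b^2|\dot{\boldsymbol\theta}|^2+\chi\big[\beta(\boldsymbol\theta)+\phi(\xi,\boldsymbol\theta)\big]\,\mathrm dt .
\]
This gives the value and the optimal trajectories. The latter are uniformly bounded by the growth of $\beta$. Assumption \ref{ass:ocp}(b) holds with $Kx=-x_3$ and $Q=I$.
\end{proof}

\subsection*{Value functions on low-dimensional sets}
A function $\mu$ on $\Xi$ is \emph{semiconcave} if $\mu-L'|\cdot|^2$ is concave for some $L'$. By \eqref{eq:semi}, $v\circ\gamma$ is always Lipschitz and semiconcave. To realize an arbitrary such function, we spread its tangent planes over the $M$ additional directions until they fit together smoothly.

\begin{lemma}\label{lem:spread}
Let $M>(k-1)d$, and let $F$ be concave on $\Xi$. Let $\mathcal G$ be a nonempty compact set of pairs $(\xi,\pi)$ such that $\pi$ is a supergradient of $F$ at $\xi$. Then there are $l\in(k-1,k)$, a compact set $\mathcal C\subset[0,1]^M$ and a surjection $\mathcal C\to\mathcal G$, $\theta\mapsto(\xi_\theta,\pi_\theta)$, with
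\begin{equation}\label{eq:holder}
|\xi_\theta-\xi_{\theta'}|+|\pi_\theta-\pi_{\theta'}|\le C|\theta-\theta'|^l .
\end{equation}
Put $P_\theta(\xi)=F(\xi_\theta)+\pi_\theta\cdot(\xi-\xi_\theta)$ and $\mathcal W=\{(\xi_\theta,\theta):\theta\in\mathcal C\}$. There is a $\psi\in C^k(\R^{d+M})$ such that each value $\psi(\xi,\theta)$ is a convex combination of values $P_{\theta'}(\xi)$ with $\theta'\in\mathcal C$ and
$|\theta'-\theta|\le C\dist((\xi,\theta),\mathcal W)$.
\end{lemma}
\begin{proof}
Concavity gives $(\xi-\xi')\cdot(\pi-\pi')\le0$ on $\mathcal G$. So $(\xi,\pi)\mapsto\xi-\pi$ does not decrease distances, and $\mathcal G$ is a Lipschitz image of a compact subset of a cube $Z\subset\R^d$.

Choose $k-1<l<\min\{k,M/d\}$, and set $\lambda=2^{-M/l}<2^{-d}$. Divide $Z$ repeatedly into $2^{Md}$ cubes of ratio $2^{-M}$. In $[0,1]^M$, repeatedly select $2^{Md}$ disjoint closed cubes of ratio $\lambda$ in a self-similar way. Matching the two trees maps the resulting Cantor set onto $Z$. Two points that separate after level $j$ have distance at least $c\lambda^j$. Their images have distance at most $C2^{-Mj}=C\lambda^{lj}$. Restricting and composing the two maps gives \eqref{eq:holder}.

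We use Whitney's extension theorem in the following form \cite[Chapter VI]{St}. Suppose that polynomials $P_a$ of degree at most $k$ are attached to the points $a$ of a compact set $\mathcal W$, and that
\[
|\partial^\alpha(P_a-P_{a'})(a')|\le C|a-a'|^{l+1-|\alpha|}\qquad\text{for }|\alpha|\le k .
\]
Then the function equal to $P_a(a)$ on $\mathcal W$ and to $\sum_i\varphi_iP_{a_i}$ elsewhere is of class $C^k$. Here $(\varphi_i)$ is Whitney's nonnegative partition of unity on the complement, and $a_i\in\mathcal W$ satisfies $|a_i-\zeta|\le C\dist(\zeta,\mathcal W)$ for $\zeta\in\operatorname{supp}\varphi_i$.

We attach the affine function $P_\theta$ to $(\xi_\theta,\theta)$. The condition for $|\alpha|=1$ is \eqref{eq:holder}. For $\alpha=0$ it follows from $2l\ge l+1$ and
\[
0\le(P_\theta-P_{\theta'})(\xi_{\theta'})\le(\pi_\theta-\pi_{\theta'})\cdot(\xi_{\theta'}-\xi_\theta)\le C|\theta-\theta'|^{2l}.
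\]
Higher derivatives vanish. The extension is the required function $\psi$.
\end{proof}

For the converse we need a special case of Yomdin's quantitative Sard theorem \cite{Yo2}. Let $F$ be a $C^{k-1}$ map from a closed ball in $\R^j$ to $\R^d$, and let $0<\sigma\le1$. Then
\begin{equation}\label{eq:yomdin}
F\big(\{|DF|\le\sigma^{k-2}\}\big)\ \text{ can be covered by }C\sigma^{-j}\text{ balls of radius }\sigma^{k-1}.
\end{equation}
The constant depends only on $j,d,k$, the ball and a bound for $\|F\|_{C^{k-1}}$. For $k=2$, the same bound holds for the whole image because $F$ is Lipschitz.

\begin{theorem}\label{thm:trace}
Let $k\ge2$ and $N\ge d\ge1$.
\begin{enumerate}
\item[(a)] Let $N\ge kd+2$. For every Lipschitz semiconcave $\mu$ on $\Xi$, there is an OCP with the linear dynamics \eqref{eq:lin} and $r\in C^k$ such that Assumption \ref{ass:ocp} holds and $v\circ\gamma-\mu$ is constant.
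\item[(b)] Let $N\le kd$. There is a concave $\mu\in C^1(\Xi)$ such that $v\circ\gamma-\mu$ is not constant for any injective affine $\gamma$ and any OCP with $f,g,r\in C^k$ that satisfies Assumption \ref{ass:ocp} on $\A=\gamma(\Xi)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We have $M=N-d-1>(k-1)d$. Choose $L'\ge1$ such that $F=\mu-L'|\cdot|^2$ is concave. Let $\mathcal G$ consist of all supergradient pairs with $|\pi|$ at most the Lipschitz constant of $F$. This set is compact and projects onto $\Xi$. The function $\psi$ of Lemma \ref{lem:spread} satisfies $\psi(\xi,\theta)\ge F(\xi)$ for $\xi\in\Xi$, with equality on $\mathcal W$. It also satisfies $\psi\ge-C(1+|\xi|)$ everywhere. Lemma \ref{lem:amp} therefore applies to $\phi=\psi+(L'-\frac12)|\xi|^2+C'$ for large $C'$, and gives the claim.

(b) Let $Y=\{\sum_{j\ge1}a_j2^{-j^2}:a_j\in\{0,1\}\}$. The set $Y^d$ can be covered by $\rho^{-o(1)}$ balls of radius $\rho$ as $\rho\to0$. Let $G$ be the distribution function of this sum for independent fair digits. It is continuous, is locally constant off $Y$, and maps $Y$ onto $[0,1]$. Set
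\[
\mu(\xi)=-\sum_{i=1}^d\int_0^{\xi_i}G(t)\,\mathrm dt .
\]
Then $\mu$ is locally affine on the dense set $\Xi_0=((0,1)\setminus Y)^d$, while $\nabla\mu(Y^d)=[-1,0]^d$. Suppose that $v\circ\gamma-\mu$ is constant, and put $\Gamma=D\gamma$. We show that $\nabla\mu(Y^d)$ is then a null set. Constants may now depend on the OCP.

\emph{Step 1: the stable manifold.} The Hamiltonian vector field of $H^*$ is of class $C^{k-1}$. The linearization is stabilizable and $D^2r(0)>0$. Hence the origin is hyperbolic, with an $N$-dimensional stable subspace \cite{Lu}, and it has a local stable manifold of class $C^{k-1}$.

Apply Theorem \ref{thm:loop} with one stored trajectory and one sampling time. Together with $|\p|\le C\sqrt{\bS}\le C|\y|$, it shows that the optimal pairs $(\y,\p)$ starting over $\A$ decay exponentially and uniformly. So the closure of the set of their initial values is a compact subset of a manifold $\mathcal M\subset\R^{2N}$, the preimage of the local stable manifold under the flow for a fixed large time. This manifold is embedded, $N$-dimensional and of class $C^{k-1}$, and $H^*=0$ on it.

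After a slight enlargement of $\Omega$ and an increase of $\Lambda$, every $(y,p)\in\mathcal M$ near this compact set generates an extremal. Denote its cost by $S(y,p)$. By \eqref{eq:support},
\begin{equation}\label{eq:Msupport}
v(x)\le S(y,p)+p\cdot(x-y)+C|x-y|^2\qquad\text{for }x\in\A .
\end{equation}
Two nearby orbits on $\mathcal M$ differ at time $t$ by at most $C\exp(-ct)$ times their initial distance. Integrating \eqref{eq:second} for such a pair shows that $\mathrm dS=p\cdot\mathrm dy$ on this part of $\mathcal M$.

\emph{Step 2: vertical tangent vectors.} Let $(x,p)$ be an optimal initial pair with $x=\gamma(\xi)$ and $\xi\in\Xi_0$. Then \eqref{eq:Msupport} implies $\Gamma^\top p=\nabla\mu(\xi)$. So $v(x+e)=v(x)+p\cdot e$ for small $e\in\ran\Gamma$. Take a $C^1$ curve $(y_\sigma,p_\sigma)$ in $\mathcal M$ through $(x,p)$, with tangent $(y',p')$ at $\sigma=0$. From $\mathrm dS=p\cdot\mathrm dy$ we get
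\[
S(y_\sigma,p_\sigma)+p_\sigma\cdot(x-y_\sigma)=v(x)-\tfrac12\sigma^2\,p'\cdot y'+o(\sigma^2).
\]
We apply \eqref{eq:Msupport} at $x+\sigma e$, divide by $\sigma^2$ and let $\sigma\to0$. This yields
\begin{equation}\label{eq:tangent}
0\le-\tfrac12p'\cdot y'+p'\cdot e+C|e-y'|^2\qquad\text{for all }e\in\ran\Gamma .
\end{equation}

Let $E$ be the set of limits of such pairs $(x,p)$ that lie over $\gamma(Y^d)$, and put $\Pi(x,p)=\Gamma^\top p$. By continuity and compactness, $\Pi=\nabla\mu(\xi)$ over $\gamma(\xi)$, and $\Pi(E)=[-1,0]^d$. Tangent spaces of $\mathcal M$ vary continuously, so \eqref{eq:tangent} also holds on $E$.

At a point of $E$, consider $V=\{p':(0,p')\text{ is tangent to }\mathcal M\}$. Scaling $p'$ in \eqref{eq:tangent} shows that $V\perp\ran\Gamma$. Differentiating $H^*=0$ shows that $V\perp\nabla_pH^*$. Let $E_0$ be the part of $E$ where $\nabla_pH^*\in\ran\Gamma$. On $E\setminus E_0$ we obtain
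\begin{equation}\label{eq:corank}
\dim V\le N-d-1<(k-1)d .
\end{equation}

\emph{Step 3: $\Pi(E\setminus E_0)$ is a null set.} Fix a point of $E\setminus E_0$ with $\dim V=j$. Near it, $\mathcal M$ has $C^{k-1}$ coordinates $(a,\theta)\in\R^{N-j}\times\R^j$, where $a$ consists of $N-j$ components of $x$. We restrict them to a product of small closed balls. At any point of $E$ in this chart with $\dim V=j$, the $\theta$-directions span $\{0\}\times V$. Hence $D_\theta\Pi=0$ there.

The $a$-coordinates of these points lie in $\sigma^{-o(1)}$ balls of radius $\sigma^{k-1}$, whose centers $a_i$ can be taken in the chart. Replacing $a$ by its center changes $\Pi$ by $O(\sigma^{k-1})$. For $k\ge3$ it also changes $D_\theta\Pi$ by $O(\sigma^{k-1})$, which is at most $\sigma^{k-2}$ for small $\sigma$. We apply \eqref{eq:yomdin} to each map $\Pi(a_i,\cdot)$. The image of the points under consideration has outer measure at most $C\sigma^{(k-1)d-j-o(1)}$, and this tends to $0$ by \eqref{eq:corank}. For each $j$, countably many charts suffice.

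\emph{Step 4: $\Pi(E_0)$ is a null set.} The state $x=0$ contributes at most one value of $\Pi$. It is thus enough to consider points with $|x|\ge\eta$, for a fixed $\eta>0$. At such a point write $\nabla_pH^*=\Gamma w$ and $\pi=\Gamma^\top p$. The function $H^*$ is concave in $p$, so $r(x)=H^*(x,0)\le-w\cdot\pi$. Consequently $|w|\ge c_\eta>0$.

Divide these points into $\rho^{-o(1)}$ groups whose states have diameter at most $\rho$. For $(x,p)$ and $(\tilde x,\tilde p)$ in one group, concavity gives
\[
-C\rho\le H^*(x,\tilde p)\le w\cdot(\Gamma^\top\tilde p-\pi).
\]
So $\pi$ lies within $C\rho/c_\eta$ of the boundary of the convex hull of the group's values of $\Pi$. For a convex subset of $[-1,0]^d$, this boundary layer has measure $O(\rho)$. Summing over the groups and letting $\rho\to0$ proves the claim.

Steps 3 and 4 contradict $\Pi(E)=[-1,0]^d$.
\end{proof}

Note that the two PDE experiments of \cite{EH} have $(d,N)=(4,36)$ and $(2,100)$. In these dimensions, part (a) applies up to $k=8$ and $k=49$, respectively. Such smoothness of the data alone implies nothing about $v$ on $\A$ beyond Lipschitz continuity and semiconcavity.

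\subsection*{Lower bounds for arbitrary methods}
Let $\mathcal P(\Lambda,\Omega)$ be the class of OCPs with the dynamics and initial states \eqref{eq:lin} that satisfy Assumption \ref{ass:ocp} and $\|r\|_{C^k(\Omega)}\le\Lambda$. A \emph{controller} is any measurable rule that produces a control $\uu_\xi$ for each initial state $\gamma(\xi)$. This includes static and dynamic feedback laws, which may use the dynamics but have no online access to $r$. Its mean excess cost is
\[
\mathcal E=\int_\Xi J(\uu_\xi)-v(\gamma(\xi))\,\mathrm d\xi .
\]
A \emph{query} is either an open-loop solve at a point of $\A$ or an evaluation of $r$ at a point of $\R^N$. It also returns the derivatives of $r$ up to order $k$ along the trajectory or at the point. As in Theorem \ref{thm:rate}, a method has no control over which optimal process the solver returns.

\begin{theorem}\label{thm:lower}
Let $k\ge2$ and $N\ge d+2$, and set
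\[
\alpha=\frac2d\quad\text{if }N\ge kd+2,\qquad\alpha=\frac2d+\frac{k-2}{N-1}\quad\text{otherwise.}
\]
There are $\Lambda$, $\Omega$ and $c>0$, depending only on $k,d,N$, such that the following holds for all $n\ge1$.
\begin{enumerate}
\item[(a)] Every adaptive, possibly randomized method that constructs a controller from $n$ queries has expected mean excess cost at least $cn^{-\alpha}$, for some OCP in $\mathcal P(\Lambda,\Omega)$ and some exact solver.
\item[(b)] For every set of $2^n$ controllers, there is an OCP in $\mathcal P(\Lambda,\Omega)$ on which each of them has $\mathcal E\ge cn^{-\alpha}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\theta_*=(3,\dots,3)$. A \emph{system of $\nu$ wells of depth $\epsilon$} consists of functions $\phi_0,\eta_1,\dots,\eta_\nu\in C^k(\R^{d+M})$ and disjoint open cubes $\Xi_j\subset\Xi$ with the following properties.
\begin{enumerate}
\item[(W1)] $\phi_0\ge0$ and $\phi_0(\cdot,\theta_*)=0$. The $\eta_j$ take values in $[0,1]$ and have disjoint compact supports in $\R^d\times[-1,2]^M$.
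\item[(W2)] $\phi_0(\xi,\cdot)\ge\eta_j(\xi,\cdot)$ for $\xi\notin\Xi_j$.
\item[(W3)] $\min_\theta(\phi_0-\eta_j)(\xi,\theta)\le-\epsilon$ on a set $\Xi_j'\subset\Xi_j$ of measure at least $c/\nu$.
\item[(W4)] On each compact set, the $C^k$ norms of these functions are bounded independently of $\nu$ and $j$.
\end{enumerate}

\emph{Step 1: wells for $N\ge d+2$.} Let $\nu=I^{d(N-1)}$ for an integer $I\ge1$, and put $h=\nu^{-1/(N-1)}$. Divide $[0,1]^{d+M}$ into $\nu$ cubes of side $h$. Above each cell of the induced grid in $\Xi$ lie $h^{-M}$ of them. Divide the concentric cube of side $h/2$ in each cell into $h^{-M}$ cubes $\Xi_j$, with side $\rho=\frac12\nu^{-1/d}$ and centers $\xi_j$. Match them with the cubes above the cell.

Let $\zeta_j$ be a rescaled bump function with values in $[0,1]$. It is supported in the interior of the $j$th large cube and equals $1$ on the concentric cube of side $h/2$. Define
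\[
\phi_0=h^{k-2}\sum_j\zeta_j\,|\xi-\xi_j|^2,\qquad\eta_j=\tfrac14h^{k-2}\rho^2\zeta_j .
\]
Then (W1)--(W4) hold with $\Xi_j'=\{|\xi-\xi_j|\le\rho/4\}$ and
$\epsilon=\frac3{16}h^{k-2}\rho^2=c\,\nu^{-2/d-(k-2)/(N-1)}$.

\emph{Step 2: deeper wells for $N\ge kd+2$.} Apply Lemma \ref{lem:spread} to $F=-|\xi|^2$ and $\mathcal G=\{(\xi,-2\xi):\xi\in\Xi\}$. Then $P_\theta(\xi)+|\xi|^2=|\xi-\xi_\theta|^2$. Let $\phi_0$ be the product of $\psi+|\xi|^2$ and a nonnegative cutoff in $\theta$ that equals $1$ on $[-1,2]^M$ and vanishes at $\theta_*$. This function does not depend on $\nu$.

Divide $\Xi$ into $\nu=I^d$ cubes $\Xi_j$ of side $\rho=1/I$. Write their centers as $\xi_j=\xi_{\theta_j}$ with $\theta_j\in\mathcal C$. Let $B_j$ be the closed ball of radius $h=c_1\rho^{2/k}$ around $(\xi_j,\theta_j)$. Since $l>k-1\ge k/2$, \eqref{eq:holder} gives $|\theta_i-\theta_j|\ge c\rho^{1/l}\ge c\rho^{2/k}$ for $i\ne j$. So the balls are disjoint if $c_1\le1$ is small.

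On $B_j$, the function $\phi_0$ is a convex combination of values $|\xi-\xi_{\theta'}|^2$ with $|\xi_{\theta'}-\xi_j|\le Ch^l\le Cc_1^l\rho$. Decreasing $c_1$ once more, independently of $\nu$, we obtain
\[
\big(|\xi-\xi_j|-\rho/16\big)_+^2\le\phi_0\le\big(|\xi-\xi_j|+\rho/16\big)^2\qquad\text{on }B_j .
\]
Let $\eta_j=\rho^2\zeta_j/8$, where $\zeta_j$ is a rescaled bump function supported in $B_j$ and equal to $1$ on the concentric ball of radius $h/2$. Then (W1) is clear, and (W2) follows from $(7/16)^2>1/8$. Property (W3) holds with $\epsilon=\rho^2/16=\nu^{-2/d}/16$ on $\Xi_j'=\{|\xi-\xi_j|\le c_1\rho/8\}$, as one sees by taking $\theta=\theta_j$. Finally, (W4) follows from $\rho^2h^{-k}=c_1^{-k}$.

\emph{Step 3: comparison of two problems.} In either case we can choose a system with $16n\le\nu\le Cn$ and $\epsilon\ge cn^{-\alpha}$. For $\omega\in[-1,1]^\nu$, put $\phi_\omega=\phi_0-\sum_j\omega_j\eta_j$. By (W1), (W4) and Lemma \ref{lem:amp}, the corresponding OCPs lie in one class $\mathcal P(\Lambda,\Omega)$, independent of $n$. By (W1) and (W2),
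\begin{equation}\label{eq:onebit}
\min_\theta\phi_\omega(\xi,\theta)=\min_\theta(\phi_0-\omega_j\eta_j)(\xi,\theta)\qquad\text{for }\xi\in\Xi_j .
\end{equation}
This minimum is $0$ if $\omega_j\le0$. Outside the cubes $\Xi_j$ the minimum is always $0$.

Let $\omega,\omega'\in\{\pm1\}^\nu$ and $\bar\omega=(\omega+\omega')/2$. The cost of a fixed control is affine in $\omega$. If $\omega_j\ne\omega_j'$, then at each initial state $\gamma(\xi)$ with $\xi\in\Xi_j'$,
\[
(J_\omega-v_\omega)+(J_{\omega'}-v_{\omega'})\ge2v_{\bar\omega}-v_\omega-v_{\omega'}\ge\epsilon .
\]
Consequently, every controller satisfies
\begin{equation}\label{eq:two}
\mathcal E_\omega+\mathcal E_{\omega'}\ge c\epsilon\qquad\text{if $\omega$ and $\omega'$ differ in at least $\nu/8$ entries.}
\end{equation}

\emph{Step 4: conclusion.} For (a), let the solver return the trajectory with $\theta=\theta_*$ whenever the minimum of $\phi_\omega(\xi,\cdot)$ is $0$. Otherwise it returns a fixed minimizer of the right-hand side of \eqref{eq:onebit}, which lies where $\eta_j>0$. Along either trajectory, the argument $(\xi,\theta)$ of $\phi_\omega$ is constant. So the answer to each query depends on at most one entry of $\omega$, whose index is determined by the query.

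Fix the random seed of the method. Let $\omega'$ arise from $\omega\in\{\pm1\}^\nu$ by reversing all entries that the run does not consult. Both problems lead to the same run and the same controller, and $\omega\mapsto\omega'$ is an involution. Averaging \eqref{eq:two} over $\omega$ and the seed proves (a).

For (b), the Varshamov--Gilbert bound \cite[Lemma 2.9]{Ts} provides at least $2^{\nu/8}>2^n$ sign vectors that differ pairwise in at least $\nu/8$ entries. Two of them have the same best controller in the given set. Now \eqref{eq:two} proves the claim.
\end{proof}

Part (b) applies to any representation of a controller by $n$ bits, whether by kernels, polynomials, tensors or neural networks, and regardless of how it is trained. For $N\ge kd+2$, part (a) and Theorem \ref{thm:rate} together show that the minimax number of open-loop solves on $\mathcal P(\Lambda,\Omega)$ is of exact order $\epsilon^{-d/2}$. This holds for both the mean and the uniform excess cost.

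\section{Conclusion}
Under Assumptions \ref{ass:ocp} and \ref{ass:A}, a low-dimensional set of initial states removes $N$ from the number of open-loop solves. The resulting feedback is stabilizing and near-optimal on the infinite horizon, with no hypothesis on the regularity of the VF. In high dimension the rate $n^{-2/d}$ cannot be improved by any fixed finite smoothness of the data, because the VF on $\A$ can then be an arbitrary Lipschitz semiconcave function. Faster uniform rates require further information, such as a bound on a kernel norm of $v$ as in \cite{EH}.

Several questions remain open. Theorem \ref{thm:trace} does not decide the single dimension $N=kd+1$. For $k\ge3$ and $N\le kd+1$, we do not claim that the exponent in Theorem \ref{thm:lower} is sharp. The lower bounds concern the worst case and leave room for faster convergence on typical problems. Finally, we have counted calls of an exact global solver and have assumed a stabilizable linearization. Locally optimal data and degenerate targets, such as the academic example of \cite{EH}, are not covered.

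\begin{thebibliography}{99}\small
\bibitem{AGLQ} M. Akian, S. Gaubert, S. Liu and Y. Qi. Tropical low-rank approximation and application to optimal control of N-body systems. arXiv:2604.18785, 2026.
\bibitem{AS} C. G. Atkeson and B. J. Stephens. Random sampling of states in dynamic programming. \emph{IEEE Trans. Syst. Man Cybern. B} 38, 2008.
\bibitem{AKK} B. Azmi, D. Kalise and K. Kunisch. Optimal feedback law recovery by gradient-augmented sparse polynomial regression. \emph{J. Mach. Learn. Res.} 22, 2021.
\bibitem{CS} P. Cannarsa and C. Sinestrari. \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}. Birkh\"auser, 2004.
\bibitem{Du} R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory} 10, 1974.
\bibitem{EH} T. Ehring and B. Haasdonk. Hermite kernel surrogates for the value function of high-dimensional nonlinear optimal control problems. \emph{Adv. Comput. Math.} 50, 2024. arXiv:2305.06122.
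\bibitem{GMQ} S. Gaubert, W. McEneaney and Z. Qu. Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms. \emph{Proc. IEEE CDC-ECC}, 2011.
\bibitem{GAHKK} M. G\'omez-Aedo, B. Azmi, Y. Huang, D. Kalise and K. Kunisch. Hessian-augmented supervised learning for Hamilton--Jacobi--Bellman PDEs. arXiv:2606.23827, 2026.
\bibitem{KW} W. Kang and L. C. Wilcox. Mitigating the curse of dimensionality: sparse grid characteristics method for optimal feedback control and HJB equations. \emph{Comput. Optim. Appl.} 68, 2017.
\bibitem{Ke} J. E. Kelley. The cutting-plane method for solving convex programs. \emph{J. Soc. Indust. Appl. Math.} 8, 1960.
\bibitem{KV1} K. Kunisch and D. V\'asquez-Varas. Consistent smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions. \emph{J. Differential Equations} 411, 2024.
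\bibitem{KV2} K. Kunisch and D. V\'asquez-Varas. Convergence of machine learning methods for feedback control laws: averaged feedback learning scheme and data driven methods. arXiv:2407.18403, 2024.
\bibitem{KV3} K. Kunisch and D. V\'asquez-Varas. Structure preserving approximation of semiconcave functions. arXiv:2602.07770, 2026.
\bibitem{Lu} D. L. Lukes. Optimal regulation of nonlinear dynamical systems. \emph{SIAM J. Control} 7, 1969.
\bibitem{Mi} G. J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29, 1962.
\bibitem{NGK} T. Nakamura-Zimmerer, Q. Gong and W. Kang. Adaptive deep learning for high-dimensional Hamilton--Jacobi--Bellman equations. \emph{SIAM J. Sci. Comput.} 43, 2021.
\bibitem{Ro} G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. \emph{Computing} 48, 1992.
\bibitem{St} E. M. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.
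\bibitem{TMTR} R. Tedrake, I. R. Manchester, M. Tobenkin and J. W. Roberts. LQR-trees: feedback motion planning via sums-of-squares verification. \emph{Int. J. Robot. Res.} 29, 2010.
\bibitem{Ts} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Wh} H. Whitney. A function not constant on a connected set of critical points. \emph{Duke Math. J.} 1, 1935.
\bibitem{XHL} W. Xu, J. Han and R. Lai. Self-supervised amortized neural operators for optimal control: scaling laws and applications. arXiv:2512.24897.
\bibitem{Yo1} Y. Yomdin. On functions representable as a supremum of a family of smooth functions. \emph{SIAM J. Math. Anal.} 14, 1983.
\bibitem{Yo2} Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.} 264, 1983.
\end{thebibliography}
\end{document}
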